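# A Sharp Power Bound for Monotone Ensembles of Random Projection Tests in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much power can be gained by combining $N$ Gaussian random projection tests for equality of two normal mean vectors. We consider every rule that is monotone in the projected Bayes factors and has level $\alpha<1/2$ for all covariance matrices. Let $n$ be the total sample size and $p$ the dimension. Suppose that the projected dimension is asymptotic to $\theta n$ with $0<\theta<1$, that $N\to\infty$, and that $\log N=o\{\min(n,p/n)\}$. At the identity covariance, the best attainable power converges to $\min\{1,\alpha/\bar\Phi(\sqrt{2t})\}$, where $\bar\Phi$ is the normal tail function and $t$ is the noncentrality in units of $p/\{\theta(1-\theta)n\log N\}^{1/2}$. The detection boundary therefore improves on that of one projection only by a factor of order $\sqrt{\log N}$. A vote among extreme Bayes factors attains the bound. Its critical value is explicit and is asymptotically valid uniformly over all covariance matrices.

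### Some Key Words

Bayes factor; Combination of tests; Detection boundary; Power envelope; Random projection

## 1 Introduction

Two mean vectors must often be compared when the variables outnumber the observations. Hotelling's statistic is then undefined, but it can be computed after a random projection of the data (Lopes *et al.*, 2011). One projection discards most of the signal, so many are drawn and their results combined. Srivastava *et al.* (2016) averaged the p-values. Zoh *et al.* (2018) counted the projections whose Bayes factor exceeds a threshold.

The projected statistics are dependent, and both papers asserted that the limiting null distribution of the combination is nevertheless free of the covariance matrix. Srivastava (2026) disproved this for the average p-value, using one-dimensional projections. There are two ways to restore validity. The first is to recompute the ensemble on permuted or subsampled data (Thulin, 2014; Guo and Shah, 2025; Srivastava, 2026).

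The second keeps a fixed rule and calibrates it against the worst case. Rules of this kind exist for arbitrarily dependent p-values (Rüger, 1978; Vovk and Wang, 2020) and for conditionally independent or exchangeable ones (Mattner, 2010; Gasparin *et al.*, 2025). Tian *et al.* (2023) and Ota (2026) studied particular rules for equicorrelated Gaussian scores. Logarithmic scales for the correlation and the signal already appear in Ota's analysis of the Cauchy rule. Ouyang *et al.* (2026) applied that rule to a fixed number of random projections. They proved consistency under the same signal condition that they need for one projection.

These results leave open how powerful the second approach can be. We answer the question, including the constant, for monotone rules when $N\to\infty$, $\log N=o\{\min(n,p/n)\}$ and the projected dimension is proportional to $n$. We construct a null covariance matrix under which, with constant probability, all $N$ statistics exceed their values under a given alternative. We then show that a retuned version of the vote of Zoh *et al.* attains the resulting bound. At level 0.05, any monotone rule that is valid for all exchangeable p-values needs at least 2.21 times the noncentrality that this vote needs.

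Section 2 describes the rules and gives a finite sample comparison lemma. Section 3 contains the lower bound and the test that attains it. Section 4 evaluates the bounds, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Ensembles of Bayes factors in high dimensions

Consider independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma$ positive definite. Put $\delta=\mu_2-\mu_1$, $n=n_1+n_2$, $n_0=n_1n_2/n$ and $d=n-1$. We assume $p\ge d$ and test $H_0:\delta=0$ at level $\alpha\in(0,1/2)$. We write $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Let $D$ be the difference of the sample means and $S$ the pooled covariance matrix. Let $R_1,\dots,R_N$ be independent $p\times m$ standard Gaussian matrices, independent of the data. Define

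$$f_j=\frac{(d-m)n_0}{(n-2)m}D^{\mathrm T}R_j(R_j^{\mathrm T}SR_j)^{-1}R_j^{\mathrm T}D,\qquad B_j=\frac{mf_j}{mf_j+d-m}.$$

Orthonormalizing $R_j$ does not change these statistics. Under $H_0$, each $B_j$ is $\mathrm{Beta}\{m/2,(d-m)/2\}$. Zoh *et al.* (2018) use the prior

$$\delta\sim N_p(0,\eta\Sigma/n_0),\tag{1}$$

and obtain the Bayes factor $(1+\eta)^{-m/2}\{1-\eta B_j/(1+\eta)\}^{-d/2}$. It is increasing in $B_j$ for every $\eta>0$.

### 2.1 Monotone rules

A *monotone rule* is a Borel function $\Psi:[0,1]^N\to[0,1]$ that is nondecreasing in each argument, as in Birnbaum (1954). It rejects with probability $\Psi(B_1,\dots,B_N)$. Vote counts, averages of Bayes factors or p-values, and the Bonferroni, Simes and Cauchy rules are all monotone when their critical values are fixed in advance.

Let $\mathrm{size}(\Psi)$ be the supremum of $E\Psi$ under $H_0$ over all covariance matrices. A rule is *valid* if its size is at most $\alpha$. Let $\mathrm{pow}(\Psi)$ be $E\Psi$ under (1), for a specified pair $(\eta,\Sigma)$. As $n\to\infty$, we use two conditions.

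- **(C1)** $m/n\to\theta\in(0,1)$, $N\to\infty$ and $\log N=o(n)$.
- **(C2)** The alternative satisfies $n\log N=o(\mathrm{tr}\,\Sigma/\|\Sigma\|)$ and $\eta\{\theta(1-\theta)n\log N\}^{1/2}\to t\in(0,\infty)$.

For matrices with bounded condition number, the first part of (C2) says that $n\log N=o(p)$. The covariance matrix under $H_0$ is never restricted.

### 2.2 Random projections and ridge regularization

Let $\Pi(M)$ be the orthogonal projector onto the column space of $M$. Fix a positive definite diagonal $d\times d$ matrix $\Gamma$, and let $U$ be a $d\times\ell$ standard Gaussian matrix. For a unit vector $u$ and $y>0$, put

$$P_\ell=\Pi(\Gamma^{1/2}U),\qquad h_\ell(b,u)=\Pr(u^{\mathrm T}P_\ell u>b),\qquad A_y=\Gamma(\Gamma+yI)^{-1}.$$

Appendix A shows that under $H_0$ there are a random $\Gamma$ and an independent uniform unit vector $u$, given which the $B_j$ are i.i.d. with survival function $h_m(\cdot,u)$.

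It is known that $P_\ell$ resembles a ridge matrix $A_y$ to first order (Dereziński *et al.*, 2020; LeJeune *et al.*, 2024). We need a comparison that holds far into the tails and for every $\Gamma$.

**Lemma 1.** *Let $1\le\ell\le d-2$, $b,b'\in(0,1)$ and $y>0$. If unit vectors $u,v$ satisfy $u^{\mathrm T}A_yu\le b$ and $v^{\mathrm T}A_yv\ge b'$, then*

$$h_\ell(b,u)\le h_{\ell+1}(b',v).$$

*In particular, if $\ell\ge2$, $b=u^{\mathrm T}A_yu$, and $v$ is uniform on the sphere and independent of the projectors, then*

$$\Pr(v^{\mathrm T}P_{\ell-1}v>v^{\mathrm T}A_yv)\le h_\ell(b,u)\le\Pr(v^{\mathrm T}P_{\ell+1}v>v^{\mathrm T}A_yv).\tag{2}$$

The proof is in Appendix A. Up to one projected dimension, the chance of a favorable vote is thus ordered by a single quadratic form in $u$.

## 3 Power of tests based on multiple random projections

### 3.1 A least favorable covariance matrix

**Theorem 1.** *Assume (C1) and (C2). The following hold uniformly over monotone rules.*

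**a.** *Let $k=\lfloor t\theta n/\{(1-\theta)\log N\}\rfloor$ and $\Sigma_0=\mathrm{diag}(MI_k,I_{p-k})$, with $M=M_n$ sufficiently large. The null rejection probability at $\Sigma_0$ is at least $\bar\Phi(\sqrt{2t})\,\mathrm{pow}(\Psi)-o(1)$. Hence*

$$\mathrm{size}(\Psi)\ge\bar\Phi(\sqrt{2t})\,\mathrm{pow}(\Psi)-o(1).\tag{3}$$

**b.** *If $\Psi$ has level $\alpha$ for every conditionally i.i.d. vector with $\mathrm{Beta}\{m/2,(d-m)/2\}$ margins, then $\mathrm{pow}(\Psi)\le\alpha e^t+o(1)$.*

**c.** *If the alternative has $\Sigma=I$ and $n^3N^2=o(p)$, then (3) also holds for any i.i.d. data-independent projections with $R_j^{\mathrm T}R_j=I$ and $E(R_jR_j^{\mathrm T})=(m/p)I$.*

The proof is in Appendix C. By part (a), a number of strong latent factors of order $n/\log N$ can imitate the signal in all projections at once. Part (b) is a stricter bound for general purpose rules. Part (c) covers the sparse projections of Zoh *et al.* (2018), whose rows are exchangeable and have independent symmetric signs.

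### 3.2 Voting at an extreme threshold

Let $F_{a,m,d-m}$ be the upper $a$ quantile of the $F_{m,d-m}$ distribution, and define

$$\bar\phi_a=\frac1N\sum_{j=1}^N\mathbf 1\{f_j>F_{a,m,d-m}\}.$$

The statistic of Zoh *et al.* is $\bar\phi_\alpha$. We let the voting level $a$ tend to zero.

**Theorem 2.** *Fix $\gamma>1$.*

**a.** *Suppose that $m/n\to\theta\in(0,1)$, $a\to0$, $Na\to\infty$ and $\log(1/a)=o(n)$. For any sequence $p\ge n-1$,*

$$\limsup_{n\to\infty}\ \sup_\Sigma\ \Pr\nolimits_{H_0,\Sigma}(\bar\phi_a>\gamma a)\le\bar\Phi(\sqrt{2\log\gamma}).\tag{4}$$

**b.** *Assume (C1) and (C2), and let $a=(\log N)/N$. Under (1), $\bar\phi_a/a\to e^t$ in probability.*

**c.** *If (C1) holds, $n\log N=o(p)$ and $a=(\log N)/N$, the supremum in (4) converges to the right side.*

The proof is in Appendix D. Markov's inequality, which underlies Rüger's rule, gives only $1/\gamma$ in (4). Under (C1), part (a) shows that the test

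$$\text{reject }H_0\quad\text{if}\quad\bar\phi_a>a\exp(z_\alpha^2/2),\qquad a=(\log N)/N,\tag{5}$$

has asymptotic level $\alpha$ uniformly over all covariance matrices. It needs no simulation or resampling. Under (C2), its power tends to one if $t>z_\alpha^2/2$.

The multiplier $\exp(z_\alpha^2/2)$ is the evidence threshold of the uniformly most powerful Bayesian test of a normal mean (Johnson, 2013). Here it arises from the least favorable covariance matrix.

### 3.3 The power envelope

**Theorem 3.**

**a.** *Under (C1) and (C2),*

$$\sup\{\mathrm{pow}(\Psi):\Psi\text{ monotone and valid}\}\longrightarrow\min\left\{1,\frac{\alpha}{\bar\Phi(\sqrt{2t})}\right\}.\tag{6}$$

**b.** *If in addition $\Sigma=I$, then (6) also holds for the power at any nonrandom $\delta$ with $n_0\|\delta\|^2=\eta p$.*

**c.** *Let $\Sigma=I$ under the alternative, $m/n\to\theta\in(0,1)$, $p/n\to\infty$ and $p=O(n^2)$. Say that the rate $\sqrt p$ is attainable if, whenever $\lambda_n/\sqrt p\to\infty$, some valid monotone rules have power tending to one uniformly over $n_0\|\delta\|^2\ge\lambda_n$. This rate is attainable if and only if $\liminf\,(n/p)\log N>0$.*

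The proof is in Appendix E. In the setting of part (b), the detection boundary is

$$n_0\|\delta\|^2=\frac{z_\alpha^2\,p}{2\{\theta(1-\theta)\,n\log N\}^{1/2}}.\tag{7}$$

It is smallest at $\theta=1/2$, where it equals $z_\alpha^2p/\sqrt{n\log N}$. One projection needs a noncentrality of order $p/\sqrt n$.

The rate $\sqrt p$ in part (c) is the minimax rate for known $\Sigma=I$ (Ingster and Suslina, 2003). In that setting, a valid monotone ensemble reaches it only with a number of projections exponential in $p/n$.

## 4 Numerical illustration

Table 1 evaluates the limits at $\alpha=0.05$.

**Table 1.** Limiting power at level 0.05, computed from Theorems 1 and 3.

| $t$ | 0.25 | 0.5 | 1 | 1.353 | 2 | 2.996 |
|---|---|---|---|---|---|---|
| Envelope (6) | 0.209 | 0.315 | 0.636 | 1 | 1 | 1 |
| General purpose bound, $\min(1,\alpha e^t)$ | 0.064 | 0.082 | 0.136 | 0.193 | 0.369 | 1 |

Test (5) rejects when the vote count exceeds 3.87 times its null expectation, whereas Rüger's rule requires 20 times. The corresponding boundaries are $t=z_\alpha^2/2=1.353$ and $t=\log(1/\alpha)=2.996$, with ratio 2.21.

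## 5 Conclusion

Under (C1) and (C2), no valid monotone combination of the projected Bayes factors has limiting power above (6). Voting attains this value once the voting level is lowered and the critical value is taken from (4). Below the boundary, it does so through a randomized decision. The nonrandomized test (5) has limiting power zero there.

The results are asymptotic in $\log N$, so convergence may be slow, and we have not studied finite samples. Our power bounds do not cover $\log N$ of order $n$ or larger, or rules that are not monotone. They also do not restrict permutation methods, which use the data beyond $B_1,\dots,B_N$.

# Appendix

## Appendix A Representation and proof of Lemma 1

Let $Z$ be the $d\times p$ matrix whose first row is $\sqrt{n_0}D^{\mathrm T}$ and whose other rows are orthonormal residual contrasts of the observations. Then $Z^{\mathrm T}Z=n_0DD^{\mathrm T}+(n-2)S$, and the Sherman–Morrison formula gives

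$$B_j=e_1^{\mathrm T}\Pi(ZR_j)e_1.$$

Given $Z$, the columns of $ZR_j$ are i.i.d. $N_d(0,ZZ^{\mathrm T})$. Under $H_0$ the rows of $Z$ are i.i.d. $N_p(0,\Sigma)$. Hence $ZZ^{\mathrm T}$ is distributed as $O^{\mathrm T}\Gamma O$, where $\Gamma$ holds its eigenvalues and $O$ is an independent Haar orthogonal matrix. Taking $u=Oe_1$ gives the representation of Section 2.2. Multiplying $\Gamma$ by a positive scalar does not change $P_\ell$.

Under (1), the first row of $Z$ is multiplied in law by $\sqrt{1+\eta}$. The joint law of the statistics is therefore obtained from the null law by the map

$$B_j\mapsto B_j+\frac{\eta B_j(1-B_j)}{1+\eta B_j}.\tag{A.1}$$

**Proof of Lemma 1.** Put $M=\Gamma^{1/2}uu^{\mathrm T}\Gamma^{1/2}/b-\Gamma$, and define $M'$ in the same way from $(v,b')$. The quantity $u^{\mathrm T}P_\ell u$ is the maximum of $(u^{\mathrm T}x)^2/\|x\|^2$ over the range of $\Gamma^{1/2}U$. So it exceeds $b$ exactly when $U^{\mathrm T}MU$ has a positive eigenvalue.

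Let $\lambda_i$ and $\lambda_i'$ be the eigenvalues of $M$ and $M'$ in decreasing order. Let $\pi_\ell(c_1,\dots,c_r)$ be the probability that $\sum_ic_ix_ix_i^{\mathrm T}$ has a positive eigenvalue, where the $x_i$ are i.i.d. $N_\ell(0,I)$. This function is nondecreasing in each $c_i$. By rotation invariance, $h_\ell(b,u)=\pi_\ell(\lambda_1,\dots,\lambda_d)$.

We have $M\preceq yI$ if and only if $u^{\mathrm T}A_yu\le b$. Likewise, $M'\prec yI$ if and only if $v^{\mathrm T}A_yv<b'$. Thus $\lambda_1\le y\le\lambda_1'$. Both matrices are positive rank one perturbations of $-\Gamma$. Interlacing gives $\lambda_2<0$ and $\lambda_{i+1}\le\lambda_i(-\Gamma)\le\lambda_i'$. Therefore

$$h_\ell(b,u)\le\pi_\ell(\lambda_1,\lambda_3,\dots,\lambda_d)\le\pi_\ell(\lambda_1',\dots,\lambda_{d-1}')\le\pi_{\ell+1}(\lambda_1',\dots,\lambda_d')=h_{\ell+1}(b',v).$$

For the last inequality, restrict the quadratic form on $\mathbb R^{\ell+1}$ to the hyperplane orthogonal to $x_d$. The projections of the other $x_i$ on it are i.i.d. standard Gaussian.

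To obtain (2), take $b'=v^{\mathrm T}A_yv$, apply the inequality in both directions, and average over $v$. ∎

## Appendix B Three auxiliary lemmas

Let $G_\ell$ be the distribution function of $\mathrm{Beta}\{\ell/2,(d-\ell)/2\}$. Put $\bar G_\ell=1-G_\ell$, $q_{\ell,d}(z)=G_\ell^{-1}\{\Phi(z)\}$ and $q=q_{m,d}$. Constants $K$ may change from line to line.

We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. A centered 1-Lipschitz function of a uniform unit vector in $\mathbb R^r$ has $\psi_2$ norm $O(r^{-1/2})$ (Vershynin, 2018, Theorem 5.1.4).

**Lemma 2.** *There is a smooth function $c$ near $(\theta,0)$, with $c(x,0)=\sqrt{2x(1-x)}$, such that*

$$q_{\ell,d}(z)=\frac\ell d+\frac z{\sqrt d}\,c\Big(\frac\ell d,\frac z{\sqrt d}\Big)+O(1/d)$$

*uniformly for $(\ell/d,z/\sqrt d)$ in a neighborhood of $(\theta,0)$.*

**Proof.** Define

$$s(x,b)=\mathrm{sgn}(b-x)\Big\{x\log\frac xb+(1-x)\log\frac{1-x}{1-b}\Big\}^{1/2}.$$

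The expression in braces is $(b-x)^2$ times a smooth positive function that equals $1/\{2x(1-x)\}$ at $b=x$. So $s$ is smooth. It increases in $b$, and $s(x,b)=w$ has a local solution $b=x+wc(x,w)$ with $c$ as stated.

For integers $2\le i<r$, the inequality of Zubkov and Serov (2013) states that

$$\bar\Phi\{\sqrt{2r}\,s((i-1)/r,b)\}\le\Pr\{\mathrm{Bin}(r,b)\le i-1\}\le\bar\Phi\{\sqrt{2r}\,s(i/r,b)\}.$$

The middle term is $\Pr\{\mathrm{Beta}(i,r+1-i)>b\}$. Rounding the two beta parameters in opposite directions places $G_\ell$ stochastically between two such laws, each with $2r=d+O(1)$ and $i/r=\ell/d+O(1/d)$. Inverting the bounds proves the lemma. ∎

**Lemma 3.** *If $C$ is diagonal and $\mathrm{tr}\,C=0$, then*

$$\|\mathrm{tr}(CP_\ell)\|_{\psi_2}\le K\|C\|_F\Big(1+\Big[\sum_i\min\{1,(\Gamma_{ii}-1)^2\}\Big]^{1/2}\Big).$$

**Proof.** Let $J=\{i:|\Gamma_{ii}-1|>1\}$. Obtain $\Lambda$ from $\Gamma^{1/2}$ by replacing the diagonal entries in $J$ by one. Put $\Pi_0=\Pi(U)$ and $\Pi_1=\Pi(\Lambda U)$, and let $Q$ be an orthonormal basis of the range of $U$. Then

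$$\|\Pi_1-\Pi_0\|_F^2=2\|(I-\Pi_1)Q\|_F^2=2\|(I-\Pi_1)(I-\Lambda)Q\|_F^2\le2\sum_{i\notin J}(\Gamma_{ii}-1)^2.$$

Vectors in the range of $\Pi_1$ that vanish on $J$ also lie in the range of $P_\ell$. The two ranges thus share at least $\ell-|J|$ dimensions, and $\|P_\ell-\Pi_1\|_F^2\le2|J|$. The Cauchy–Schwarz inequality now bounds $\mathrm{tr}\{C(P_\ell-\Pi_0)\}$ as required.

Finally, $\mathrm{tr}(C\Pi_0)=\sum_iC_{ii}\{(\Pi_0)_{ii}-\ell/d\}$. Each term in braces has $\psi_2$ norm $O(d^{-1/2})$, and $\sum_i|C_{ii}|\le\sqrt d\,\|C\|_F$. ∎

From now on put

$$L=\sqrt{2\log N},\qquad\Delta=\frac{\sqrt{2\theta(1-\theta)}}{L\sqrt d},$$

and let $\xi_1,\dots,\xi_N$ be i.i.d. standard normal. Under (C1), $1/d=o(\Delta)$ and $\Pr(\max_j|\xi_j|>L)\to0$. For fixed $s$, Lemma 2 gives

$$q(z+s/L)=q(z)+\{s+o(1)\}\Delta\quad\text{uniformly for }|z|\le L.\tag{A.2}$$

**Lemma 4.** *Assume (C1), $H_0$, and $n\log N=o(\mathrm{tr}\,\Sigma/\|\Sigma\|)$. Then $(B_1,\dots,B_N)$ can be constructed from the $\xi_j$ and independent auxiliary variables so that $\max_j|B_j-q(\xi_j)|=o_p(\Delta)$.*

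**Proof.** *Step 1: conditioning.* Let $r=\mathrm{tr}\,\Sigma/\|\Sigma\|$. For a unit vector $x$, the variable $x^{\mathrm T}ZZ^{\mathrm T}x$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\Sigma$. For $0<s\le1$, Bernstein's inequality gives

$$\Pr(|x^{\mathrm T}ZZ^{\mathrm T}x/\mathrm{tr}\,\Sigma-1|>s)\le2e^{-rs^2/K}.$$

Divide $\Gamma$ by $\mathrm{tr}\,\Sigma$ and write $\Gamma=I+\Xi$. A union bound over a $1/4$-net with at most $9^d$ points gives $\|\Xi\|=O_p(\sqrt{d/r})$. We may therefore condition on a $\Gamma$ with $\|\Xi\|\le\omega$, for a deterministic $\omega=o(1/L)$.

Put $\beta_y=\mathrm{tr}A_y/d$ and $A_y^0=A_y-\beta_yI$. In the expansion

$$A_y=\frac I{1+y}-\sum_{i\ge1}\frac y{(1+y)^{i+1}}(-\Xi)^i,$$

every coefficient is at most one. Hence $\|A_y^0\|\le4\omega$ and

$$E_u\sup_y|u^{\mathrm T}A_y^0u|\le\sum_{i\ge1}\{\mathrm{var}(u^{\mathrm T}\Xi^iu)\}^{1/2}=O(\omega/\sqrt d)=o(\Delta).$$

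So we may also condition on a $u$ for which this supremum is $o(\Delta)$.

*Step 2: the bounds in (2).* Fix $\varepsilon>0$ and let $\ell=m\pm1$. We claim that, for large $n$ and uniformly over $y$ with $|\beta_y-m/d|\le KL/\sqrt d$,

$$\bar G_\ell(\beta_y+\varepsilon\Delta)<\Pr(v^{\mathrm T}P_\ell v>v^{\mathrm T}A_yv)<\bar G_\ell(\beta_y-\varepsilon\Delta).\tag{A.3}$$

Drop the subscripts on $\beta$, $A$ and $P$. By Weyl's inequality, $P-A^0$ has eigenvalues $1+\nu_1,\dots,1+\nu_\ell,\nu_{\ell+1},\dots,\nu_d$, with $|\nu_i|\le4\omega$ and $\sum_i\nu_i=0$. Let $s=\sum_{i\le\ell}\nu_i$. Ky Fan's maximum principle, over projectors $\Pi$ of rank $\ell$, gives

$$s+\mathrm{tr}(PA^0)=\max_\Pi\big[-\tfrac12\|\Pi-P\|_F^2-\mathrm{tr}\{(\Pi-P)A^0\}\big]\in\big[0,\tfrac12\|A^0\|_F^2\big].$$

Lemma 3 then yields $\|s\|_{\psi_2}=O(1+d\omega^2)$.

In an eigenbasis of $P-A^0$, write $v=(\sqrt B\,v_1,\sqrt{1-B}\,v_2)$. Here $B\sim G_\ell$, the vectors $v_1,v_2$ are uniform on their unit spheres, and $B,v_1,v_2,P$ are independent. Let $w_1=\sum_{i\le\ell}\nu_iv_{1i}^2$ and $w_2=\sum_{i\le d-\ell}\nu_{\ell+i}v_{2i}^2$. The event in (A.3) is $B(1+w_1)+(1-B)w_2>\beta$, or equivalently

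$$B>\beta+\zeta,\qquad\zeta=-\frac{\beta w_1+(1-\beta)w_2}{1+w_1-w_2}.$$

The denominator exceeds $1/2$. Given $P$, the numerator has mean $s(\beta d-\ell)/\{\ell(d-\ell)\}=s\,O(Ld^{-3/2})$. Its deviation from this mean has $\psi_2$ norm $O(\omega/\sqrt d)$. Consequently,

$$\|\zeta\|_{\psi_2}=O\big(\omega d^{-1/2}+Ld^{-3/2}+L\omega^2d^{-1/2}\big)=o(\Delta).$$

The beta density $G_\ell'$ is log-concave. On $[\beta-\varepsilon\Delta,\beta+\varepsilon\Delta]$, its logarithmic derivative is $O(L\sqrt d)=O(1/\Delta)$. Since $\zeta$ is independent of $B$,

$$|\Pr(B>\beta+\zeta)-\bar G_\ell(\beta)|\le G_\ell'(\beta)\,E\big(|\zeta|e^{K|\zeta|/\Delta}\big)=o(\Delta)\,G_\ell'(\beta).$$

On the other hand, $|\bar G_\ell(\beta\pm\varepsilon\Delta)-\bar G_\ell(\beta)|\ge\varepsilon e^{-K\varepsilon}\Delta\,G_\ell'(\beta)$. This proves (A.3).

*Step 3: quantile coupling.* For $|z|\le L$ and $b=q(z)\pm3\varepsilon\Delta$, choose $y$ with $u^{\mathrm T}A_yu=b$. This is possible because $u^{\mathrm T}A_yu$ decreases continuously from 1 to 0. Step 1 gives $\beta_y=b+o(\Delta)$. By Lemma 2, (A.3) applies and $q_{m\pm1,d}(z)=q(z)+o(\Delta)$. With (2), we obtain

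$$h_m\{q(z)+3\varepsilon\Delta,u\}<\bar\Phi(z)<h_m\{q(z)-3\varepsilon\Delta,u\}.$$

Define $B_j$ as the $\Phi(\xi_j)$ quantile of the law with survival function $h_m(\cdot,u)$. Then $\max_j|B_j-q(\xi_j)|\le3\varepsilon\Delta$ with probability tending to one. ∎

## Appendix C Proof of Theorem 1

By (C2), $\eta\theta(1-\theta)/\Delta\to t$. Lemma 4 and (A.1) therefore give a version of the statistics under the alternative such that, uniformly in $j$,

$$B_j^{(1)}=q(\xi_j)+\{t+o_p(1)\}\Delta.\tag{A.4}$$

**Part (a).** Under $H_0$ with covariance $\Sigma_0$, write $Z=(\sqrt M\,W,Z')$. Here $W$ is $d\times k$, and $W,Z'$ are independent standard Gaussian matrices. Split $R_j$ into its first $k$ rows $R_j'$ and its remaining rows $R_j''$. Let $V_j$ be an orthonormal basis of the kernel of $R_j'$, and let $H_j$ be a right inverse of $R_j'$. As $M\to\infty$,

$$ZR_j\,(M^{-1/2}H_j,\ V_j)\longrightarrow(W,\ Z'\tilde R_j),\qquad\tilde R_j=R_j''V_j.$$

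The $\tilde R_j$ are independent $(p-k)\times(m-k)$ standard Gaussian matrices. The limit has full column rank almost surely, so the projectors converge too.

Let $Q$ be an orthonormal basis of the orthogonal complement of the range of $W$, with first column proportional to $\{I-\Pi(W)\}e_1$. Then $B_j$ converges almost surely to

$$B_0+(1-B_0)B_j',\qquad B_0=e_1^{\mathrm T}\Pi(W)e_1,\quad B_j'=e_1^{\mathrm T}\Pi(Q^{\mathrm T}Z'\tilde R_j)e_1.\tag{A.5}$$

This is the classical step-down factorization (Roy, 1958), with a first factor shared by all projections. Choose $M_n$ so large that the null statistics $B_j^{(0)}$ differ from (A.5) by $o_p(\Delta)$, uniformly in $j$.

The matrix $Q^{\mathrm T}Z'$ is standard Gaussian and independent of $W$. So $(B_j')$ is independent of $B_0$ and has the null law for dimensions $(d-k,m-k,p-k)$ and identity covariance. Put $\rho=k/d$. Then

$$k\to\infty,\qquad\rho\to0,\qquad\rho L^2(1-\theta)/\theta\to2t.$$

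Also $n\log N=o(p-k)$, because $p\ge\mathrm{tr}\,\Sigma/\|\Sigma\|$. By Lemma 4, we may take $B_j'=q_{m-k,d-k}(\xi_j)+o_p(\Delta)$ with the same $\xi_j$ as in (A.4). We take $B_0$ independent of both constructions.

Set $x=m/d$ and $w=z/\sqrt d$. By Lemma 2,

$$\rho+(1-\rho)q_{m-k,d-k}(z)=x+w\,\tilde c(\rho,x,w)+O(1/d),$$

where

$$\tilde c(\rho,x,w)=\sqrt{1-\rho}\;c\Big(\frac{x-\rho}{1-\rho},\frac w{\sqrt{1-\rho}}\Big).$$

We have $\tilde c(0,x,w)=c(x,w)$ and $\tilde c(\rho,x,0)=\{2(x-\rho)(1-x)/(1-\rho)\}^{1/2}$. Hence $\partial_\rho\tilde c(0,\theta,0)=-c(\theta,0)(1-\theta)/(2\theta)$. The mean value theorem gives, uniformly for $|z|\le L$,

$$\rho+(1-\rho)q_{m-k,d-k}(z)=q(z)-t\Delta z/L+o(\Delta).$$

Next, $B_0\sim\mathrm{Beta}\{k/2,(d-k)/2\}$, so $g_n=(B_0-\rho)\sqrt{d/(2\rho)}$ converges in law to $N(0,1)$. The expression in (A.5) equals $\rho+(1-\rho)B_j'+(B_0-\rho)(1-B_j')$. Its last term is $\{\sqrt{2t}\,g_n+o_p(1)\}\Delta$. Thus, uniformly in $j$,

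$$B_j^{(0)}=q(\xi_j)+\{\sqrt{2t}\,g_n-t\xi_j/L+o_p(1)\}\Delta.\tag{A.6}$$

Compare (A.4) with (A.6), and recall that $\max_j\xi_j\le L$ with probability tending to one. Outside an event of vanishing probability, $g_n>\sqrt{2t}+\varepsilon$ implies $B_j^{(0)}\ge B_j^{(1)}$ for every $j$. Since $g_n$ is independent of $B^{(1)}$, every monotone rule satisfies

$$E\Psi(B^{(0)})\ge\Pr(g_n>\sqrt{2t}+\varepsilon)\,E\Psi(B^{(1)})-o(1).$$

The remainder does not depend on $\Psi$. Let $\varepsilon\downarrow0$.

**Part (b).** Put $s=t+\varepsilon$. By (A.2) and (A.4), $B_j^{(1)}\le q(\xi_j+s/L)$ for all $j$ with probability tending to one. Let $\nu$ be the law of $\xi_1+s/L$ given $\xi_1\le L$. Its density relative to $N(0,1)$ is at most $\exp\{s+s^2/(2L^2)\}/\Phi(L)$, which is eventually below $e^{s+\varepsilon}$. So

$$N(0,1)=e^{-s-\varepsilon}\nu+(1-e^{-s-\varepsilon})\nu'$$

for a probability law $\nu'$. Select one of the two components with these weights, draw $N$ independent scores from it, and apply $q$. The resulting vector is conditionally i.i.d. with the required margins. Hence $\alpha\ge e^{-t-2\varepsilon}\{\mathrm{pow}(\Psi)-o(1)\}$. Let $\varepsilon\downarrow0$.

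**Part (c).** For $i\ne j$, $E\|R_i^{\mathrm T}R_j\|_F^2=m^2/p$. Let $Z'$ be a $d\times p$ standard Gaussian matrix. Given the projections, the rows of $(Z'R_1,\dots,Z'R_N)$ are i.i.d. Gaussian with covariance $I+\Omega$, where $E\|\Omega\|_F^2\le N^2m^2/p=o(1/d)$. When $\|\Omega\|\le1/2$, the Kullback–Leibler divergence from a standard Gaussian matrix is $O(d\|\Omega\|_F^2)$. By Pinsker's inequality, we may replace the $Z'R_j$ by i.i.d. standard Gaussian matrices independent of the projections, at a cost of $o(1)$ in total variation. This gives (A.4).

For the null, fix a $p\times k$ matrix $A$ such that $A^{\mathrm T}R_1$ has rank $k$ almost surely. Almost every $A$ has this property, by Fubini's theorem. Take $\Sigma_0=I+MAA^{\mathrm T}$, so that $Z=\sqrt M\,WA^{\mathrm T}+Z'$. The derivation of (A.5) applies with $R_j'=A^{\mathrm T}R_j$ and $\tilde R_j=R_jV_j$. After the replacement, the $B_j'$ are i.i.d. beta variables independent of $B_0$. So (A.6) holds, and the rest of part (a) is unchanged. ∎

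## Appendix D Proof of Theorem 2

**Part (a).** Let $b=q(z_a)$. Given $(\Gamma,u)$, the count $N\bar\phi_a$ is binomial with success probability $h_m(b,u)$, whose mean is $a$. Thus $E\{\bar\phi_a-h_m(b,u)\}^2\le a/N=o(a^2)$ for every $\Sigma$. The right side of (4) is continuous in $\gamma$. It therefore suffices to show, for every deterministic sequence $\Gamma=\Gamma_n$, that

$$\limsup\,\Pr\nolimits_u\{h_m(b,u)>\gamma a\}\le\bar\Phi(\sqrt{2\log\gamma}).$$

Pass to a subsequence on which this probability tends to some $\pi>0$. Then $\Gamma$ is eventually not a multiple of $I$, since otherwise $h_m(b,\cdot)=a$.

Because $z_a\to\infty$ and $z_a=o(\sqrt d)$, Lemma 2 has three consequences.

1. We have $b=q_{m+1,d}\{z_a+O(d^{-1/2})\}$, so $\bar G_{m+1}(b)/a\to1$.
2. The number $\kappa=(b-m/d)/\{\theta(1-\theta)\}$ satisfies $\kappa\to0$ and $\kappa\sqrt d\to\infty$.
3. A variable $B^*$ drawn from $G_{m+1}$ conditionally on exceeding $b$ equals $b+O_p(d^{-1/2})$.

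*Step 1: reduction to one quadratic form.* Let $y(u)$ solve $u^{\mathrm T}A_yu=b$. Put

$$y^*=\inf\{y(u):h_m(b,u)>\gamma a\},\qquad A=A_{y^*},\qquad\mathcal K=\{v:v^{\mathrm T}Av>b\}.$$

Here $y^*>0$, because $y(u)\ge\min_i\Gamma_{ii}(1-b)/b$. If $h_m(b,u)>\gamma a$, then $u^{\mathrm T}Au\ge b$. Equality has probability zero, so $\Pr(\mathcal K)\ge\pi-o(1)$.

Conversely, if $v\in\mathcal K$, then $y(v)>y(u)$ for some $u$ with $h_m(b,u)>\gamma a$. Lemma 1 with $y=y(u)$ gives $h_{m+1}(b,v)>\gamma a$.

Write $P=P_{m+1}$, let $v$ be uniform and independent of $P$, and let $\Pr^*$ denote probability conditional on $v^{\mathrm T}Pv>b$. Integrating the last inequality gives

$$\Pr\nolimits^*(v\in\mathcal E)\ge\frac{\gamma a}{\bar G_{m+1}(b)}\Pr(v\in\mathcal E)\quad\text{for every Borel }\mathcal E\subset\mathcal K.\tag{A.7}$$

The ratio on the right tends to $\gamma$.

*Step 2: conditioning adds an independent shift.* Put

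$$\beta=\mathrm{tr}A/d,\qquad C=\frac{A-\beta I}{\|A-\beta I\|_F},\qquad T=\frac{d\,v^{\mathrm T}Cv}{\sqrt2}.$$

Then $\mathcal K=\{T>x_n\}$ for some $x_n$. Let $g\sim N_d(0,I)$ and $T^0=g^{\mathrm T}Cg/\sqrt2$, which has mean zero and variance one. Unconditionally, $T$ has the law of $T^0d/\|g\|^2=T^0+o_p(1)$.

The probability that $v^{\mathrm T}Pv>b$ given $P$ does not depend on $P$. So $P$ keeps its law under $\Pr^*$. With $P,g,B^*$ independent, the conditioned vector can be written as

$$\sqrt d\,v=s_1Pg+s_2(I-P)g,\qquad s_1^2=\frac{dB^*}{\|Pg\|^2},\quad s_2^2=\frac{d(1-B^*)}{\|(I-P)g\|^2}.$$

By consequences 2 and 3, $s_1,s_2\to1$ in probability and $s_1^2-s_2^2=\kappa\{1+o_p(1)\}$.

Put $\tau=\mathrm{tr}(CP)$. Given $P$, the quadratic forms in $g$ with matrices $PCP$, $(I-P)C(I-P)$ and $PC(I-P)$ have means $\tau$, $-\tau$ and $0$. Their variances are at most 2. Hence, under $\Pr^*$,

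$$T=T^0+\mu_n\{1+o_p(1)\}+o_p(1),\qquad\mu_n=\kappa\tau/\sqrt2,$$

and $\mu_n$ is independent of $T^0$.

Pass to a further subsequence on which $T^0$ converges in law to $T_\infty$, $\mu_n$ converges in law to $\mu$ in $[-\infty,\infty]$, $x_n\to x\in[-\infty,\infty]$, and $\|C\|$ converges. Take $\mu$ independent of $T_\infty$. The portmanteau theorem gives $\Pr(T_\infty\ge x)\ge\pi$, so $x<\infty$. Applied to (A.7), it gives

$$\gamma\Pr(s<T_\infty<s')\le\Pr(s\le T_\infty+\mu\le s'),\qquad x<s<s'<\infty.\tag{A.8}$$

*Step 3: the case $\|C\|\to0$.* By Lindeberg's theorem, $T_\infty$ is standard normal. The right side of (A.8) is then at most $(s'-s)\Phi'(0)$. Letting $s'\downarrow s$ gives $\gamma e^{-s^2/2}\le1$ for every $s>x$. Hence $x\ge\sqrt{2\log\gamma}$, and $\pi\le\bar\Phi(\sqrt{2\log\gamma})$.

*Step 4: the other case cannot occur.* Suppose that $\lim\|C\|>0$. Then $T_\infty$ has an independent summand that is a nonzero multiple of $\chi_1^2-1$, so it has no atoms. Since $\|A-\beta I\|\le1$, we also have $\|A-\beta I\|_F=O(1)$. In particular, $v^{\mathrm T}Av-\beta\to0$ in probability.

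By Step 1 and (A.7), $\pi-o(1)\le\Pr(\mathcal K)\le1/\gamma+o(1)$. This forces $\beta-b\to0$, so $\beta\to\theta$. Rescale $\Gamma$ and $y^*$ together so that $\beta=1/(1+y^*)$. Then

$$|A_{ii}-\beta|=\frac{y^*|\Gamma_{ii}-1|}{(\Gamma_{ii}+y^*)(1+y^*)}\ge K^{-1}\min(1,|\Gamma_{ii}-1|).$$

Lemma 3 now gives $\tau=O_p(1)$, so $\mu=0$. Since $\gamma>1$, (A.8) implies $\Pr(T_\infty>x)=0$. As $T_\infty$ has no atoms, this contradicts $\Pr(T_\infty\ge x)\ge\pi>0$.

**Part (b).** By (A.2) and (A.4), with probability tending to one, $N\bar\phi_a$ lies between the two counts

$$\#\{j:\xi_j>z_a-(t\pm\varepsilon)/L\}.$$

Since $z_a/L\to1$, Mills' ratio shows that these binomial counts have means $Na\,e^{t\pm\varepsilon}\{1+o(1)\}$. The means diverge, so each count divided by its mean tends to one in probability. Let $\varepsilon\downarrow0$.

**Part (c).** Take $\Sigma=I$ and any $t>\log\gamma$. By part (b), the rule $\mathbf 1(\bar\phi_a>\gamma a)$ has power tending to one. By (3), its size is at least $\bar\Phi(\sqrt{2t})-o(1)$. Let $t\downarrow\log\gamma$ and use part (a). ∎

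## Appendix E Proof of Theorem 3

**Part (a).** The upper bound follows from (3). For attainment, fix $0<s<t$ and $a=(\log N)/N$. Let $\alpha_n$ be the size of $\Psi_s=\mathbf 1(\bar\phi_a>e^sa)$. By Theorem 2, $\alpha_n\to\bar\Phi(\sqrt{2s})$ and $\mathrm{pow}(\Psi_s)\to1$. The rule $\min(1,\alpha/\alpha_n)\Psi_s$ is monotone and valid for every $n$. Its power tends to $\min\{1,\alpha/\bar\Phi(\sqrt{2s})\}$. Let $s\uparrow t$.

**Part (b).** When $\Sigma=I$, rotation invariance shows that $(f_1,\dots,f_N)$ is distributed as $n_0\|D\|^2$ times an independent positive vector whose law is free of $\delta$. Given $\lambda=n_0\|\delta\|^2$, the factor $n_0\|D\|^2$ is distributed as $\chi_{p-1}^2+(\xi_1+\sqrt\lambda)^2$, with independent terms.

Since $\eta\to0$, the second term is $\eta p+o_p(\sqrt p)$, both when $\lambda=\eta p$ and under (1). The $\chi_{p-1}^2$ density is unimodal with maximum $O(p^{-1/2})$. A shift of $o_p(\sqrt p)$ therefore changes its law by $o(1)$ in total variation. So the two powers differ by $o(1)$, uniformly over rules.

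**Part (c).** The representation in part (b) shows that the power of a monotone rule is nondecreasing in $\|\delta\|$.

Suppose that $\liminf(n/p)\log N>0$, and write $\lambda_n=K_n\sqrt p$ with $K_n\to\infty$. Use only the first $N'$ projections, where

$$\log N'\sim\frac{p/n}{\min(K_n,\sqrt{p/n})}.$$

Eventually $N'\le N$. Also $N'\to\infty$, $\log N'=o\{\min(n,p/n)\}$ and $\lambda_n\sqrt{n\log N'}/p\to\infty$. Parts (a) and (b), with a fixed $t>z_\alpha^2/2$, give valid monotone rules whose power tends to one at a noncentrality below $\lambda_n$. The same then holds uniformly above $\lambda_n$.

Conversely, suppose that $\log N=o(p/n)$ along a subsequence. By adding projections that the rule ignores, we may assume that $N\to\infty$ while keeping this condition. Fix $0<t<z_\alpha^2/2$ and put $\lambda_n=tp/\{\theta(1-\theta)n\log N\}^{1/2}$ along the subsequence. Then $\lambda_n/\sqrt p\to\infty$. By part (b), every valid monotone rule has power at most $\alpha/\bar\Phi(\sqrt{2t})+o(1)$ at this noncentrality, and the limit is less than one. ∎
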